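# Finite-horizon escape costs converge uniformly in dimension in the spherical $p$-spin model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-field theories of activated dynamics let the dimension $N$ diverge at a fixed time horizon $\hat T$, whereas the Freidlin–Wentzell quasi-potential takes $\hat T\to\infty$ first. We compare the two in the pure spherical $p$-spin model, in the weak-noise limit, for escapes from a ground state or a typical minimum below the threshold to an overlap $q\in[0,1]$. For every $p\ge3$, the finite-horizon cost converges to the quasi-potential uniformly in $N$. It is asymptotically at most $1-q^p$ times twice the energy gap to the threshold, because the basin of the minimum approaches the equator below the threshold. For fixed $q<1$, the quasi-potential equals twice this gap up to an error vanishing as $p\to\infty$, and near-optimal paths decorrelate at the threshold energy. For the ground state, it then gives the Arrhenius exponent to leading order in $p$.

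---

Escapes from a deep minimum of a high-dimensional landscape take exponentially long times. The main analytic approach conditions the escape to occur within a finite horizon, takes the mean-field limit, and only afterwards lets the horizon grow [1–3]. In fixed dimension, the finite-horizon cost converges to the quasi-potential [4]. The horizon needed may however diverge with $N$, since the best route could follow a nearly flat valley of growing length. Mean-field theory would miss such a route at every horizon.

Louis-Sarrola, Ros and Urbani [1] solved the control problem for quadratic landscapes, where the optimal route is an arc of a great circle, and proposed the models with $p\ge3$ as the next case. These have exponentially many minima and saddles. Earlier work on their escape paths relies on time-reversed relaxations [5,6], on the statistics of nearby saddles [7], or on numerical solutions of replicated dynamical equations [2,3]. Rigorous results describe the level sets close to the ground state [8].

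Here we prove that the two limits can be exchanged for the escape cost in the pure models, and we determine this cost at large $p$. The main new ingredient is a bound on the size of flat valleys at every energy below the threshold.

**Rare paths in rugged landscapes.** Fix $p\ge3$. Let $H$ be the centred Gaussian field on $S^{N-1}(\sqrt N)$ with covariance $N(\sigma\cdot\sigma'/N)^p$, and call $-H(\sigma)/N$ the *depth* of $\sigma$. The threshold has depth $E_\infty=2\sqrt{(p-1)/p}$. The depth of the ground state converges to a constant $E_0>E_\infty$ [9,10]. "With high probability" (w.h.p.) always refers to $N\to\infty$ at fixed $p$.

As in [1], the cost of reaching overlap $q$ with the initial condition $\tau$ is
$$
v_\tau(q,\hat T)=\inf\Big\{\frac1{2N}\int_0^{\hat T}|\dot\sigma+\nabla_SH(\sigma)|^2dt:\ \sigma(0)=\tau,\ \sigma(\hat T)\cdot\tau=Nq\Big\}.
$$
For Langevin dynamics at temperature $T\to0$, this event has probability $e^{-Nv_\tau/2T}$ to leading exponential order. The quasi-potential is $v_\tau(q,\infty)=\inf_{\hat T}v_\tau(q,\hat T)$. If $\tau$ is stationary, a path can wait there at no cost, so $v_\tau$ is nonincreasing in $\hat T$ and in $q$.

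Fix $E\in(E_\infty,E_0]$. A *typical minimum of depth $E$* is a ground state if $E=E_0$. Otherwise it is a point chosen uniformly among the stationary points of depth at least $E$. W.h.p. it is a local minimum of depth $E+o(1)$.

**Exchanging the limits.** Our first result excludes cheaper routes that are invisible on bounded horizons.

**Theorem 1.** *Let $p\ge3$, $\varepsilon>0$, and let $\tau$ be a typical minimum of depth $E\in(E_\infty,E_0]$. There is $\hat T_0=\hat T_0(p,E,\varepsilon)$, independent of $N$, such that w.h.p.*
$$
0\le v_\tau(q,\hat T)-v_\tau(q,\infty)\le\varepsilon\qquad\text{for all }q\in[0,1],\ \hat T\ge\hat T_0 .
$$

**An explicit escape path.** The proof uses a time-reversed relaxation that gets arbitrarily close to the equator without crossing the threshold.

**Theorem 2.** *Let $p,E,\tau,\varepsilon$ be as in Theorem 1, and let $q\in(0,1)$. W.h.p. there is a configuration with overlap $q$ and depth at least*
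$$E_\infty+(E-E_\infty)q^p-\varepsilon$$
*from which gradient descent converges to $\tau$. It comes within $\varepsilon\sqrt N$ of $\tau$ in a time bounded independently of $N$. Moreover, for some $\hat T_0(p,E,\varepsilon)$, w.h.p.*
$$
v_\tau(q,\hat T)\le2(E-E_\infty)(1-q^p)+\varepsilon\qquad\text{for all }q\in[0,1],\ \hat T\ge\hat T_0 .\tag{1}
$$

The right side of (1) has the same form as the quadratic result $\delta(1-q^2)$ of [1], with $2(E-E_\infty)$ replacing the spectral gap $\delta$. The configuration is built by Subag's Hessian algorithm [11], rooted on the ray through $\tau$. To show that it relaxes to $\tau$ and to no other minimum, we adapt the correlated-copies argument of Huang and Sellke [12].

**Marginal instantons at large $p$.** For large $p$, no path does appreciably better.

**Theorem 3.** *Let $p\ge p_0$, an absolute constant, and put $\eta_p=p^{-1/1000}$. W.h.p. the following holds for every $\tau$, of depth $E_\tau$, every $q\in[0,1)$ with $\theta:=\arccos q-2p^{-1/4}>0$, and every $\hat T\ge1$:*
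$$
v_\tau(q,\hat T)\ge2(E_\tau-E_\infty-\eta_p)+\frac{\theta^2}{2\hat T}.\tag{2}
$$
*If $E_\tau\ge E_\infty+\eta_p$, every path to overlap $q$ of cost at most $2(E_\tau-E_\infty)+\eta_p$ has a segment that spans an angle at least $\theta$ and stays within $3\eta_p$ of depth $E_\infty$.*

The last term of (2) is the cost of uniform motion on a flat landscape, as for the marginal instantons of [1].

To compare with spontaneous escapes, let $b_\tau(q)$ be the infimum of $\max_t[H(\sigma(t))-H(\tau)]/N$ over paths from $\tau$ to overlap $q$. From a ground state, the mean time to reach this overlap is $e^{Nb_\tau/T}$ to leading exponential order as $T\to0$ [4].

**Corollary 4.** *Let $p\ge p_0$, let $\tau$ be a typical minimum of depth $E$, and let $q\ge0$ satisfy $\arccos q>2p^{-1/4}$. With $C$ an absolute constant, w.h.p.*
$$
|v_\tau(q,\infty)-2(E-E_\infty)|\le3\eta_p,\qquad 2b_\tau(q)\le v_\tau(q,\infty)\le2b_\tau(q)+C\sqrt{\log\log p}.
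$$
*For the ground state, $E_0\sim\sqrt{\log p}$, so $v_\tau(q,\infty)/2b_\tau(q)\to1$ as $p\to\infty$.*

**Why flat valleys are short.** Below the threshold, the Hessian has a bounded number of soft directions. A flat valley can therefore be continued in a bounded number of ways per step, and following it generates no entropy of order $N$. On the other hand, each new region visited by the valley carries an atypical fluctuation of the disorder. Making the landscape slightly shallower at $K$ such regions preserves the valley and increases its probability by $e^{cN\sqrt K}$. For large $K$, this exceeds the number of places where a valley can start, so long valleys do not exist.

**Discussion.** For the escapes considered here, the quasi-potential is approached by paths of bounded duration. At large $p$ these paths climb to the threshold and decorrelate there. This is consistent with the slow jumps seen numerically at positive temperature [2,3]. Those numerical solutions rise above the threshold, and Ref. [3] suggested that some channels had been missed. Theorem 2 shows that, at weak noise, reaching zero overlap costs no more than climbing to the threshold.

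Several questions remain open. We prove uniform convergence in $\hat T$, but not that the cost has a limit as $N\to\infty$. At fixed $p$, we do not determine the quasi-potential or decide whether it equals $2b_\tau$. Negative overlaps, mixed models and positive temperature are not covered. The constant $p_0$ is very large, and no exponent has been optimized.

## End Matter: From the action to the geometry of paths

Write $f(u)=-H(\sqrt Nu)/N$, a homogeneous polynomial of degree $p$, and let $g$ be its gradient on the unit sphere. The cost of a path $\gamma$ is $\frac12\int|\dot u-g|^2dt$. Define its Agmon length and its geometric cost by
$$
\mathcal A(\gamma)=\int|g|\,|du|,\qquad \mathcal S(\gamma)=\mathcal A(\gamma)+f(\text{start})-f(\text{end}).
$$
Expanding the square gives
$$
\text{cost}\ \ge\ \mathcal S(\gamma)\ \ge\ 2\times(\text{total decrease of }f\text{ along }\gamma).\tag{3}
$$
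Conversely, suppose $\gamma$ has length $L$ and joins a stationary point $\tau$ to overlap $q$. Traversing it at speed $|g|+L/\hat T$, after waiting at $\tau$, gives
$$
v_\tau(q,\hat T)\le\mathcal S(\gamma)+L^2/2\hat T.\tag{4}
$$

Let $B=C_0\sqrt{\log p}$, with $C_0$ a large absolute constant. W.h.p. $|f|\le B$ on the sphere (Lemma 7). For $\eta\in(0,1]$ put $\ell=\lceil B/\eta\rceil$. Call a path *$\eta$-deep* if $f\ge E_\infty+\eta$ along it and $\mathcal A\le5B$. Note that a path of cost at most $3B$ has $\mathcal A\le 5B$.

The Supplemental Material proves Theorem 2 and the next two statements, for all $p\ge3$.

**Proposition 5 (confinement).** *W.h.p. every $\eta$-deep path has angular diameter at most $2\ell^{147}/\sqrt p$. It is also covered by $M(p,\eta)$ balls of radius $\ell^{-2}/\sqrt p$.*

**Proposition 6 (shortening).** *For $\varepsilon>0$ there is $L(p,\eta,\varepsilon)$ with the following property. W.h.p. every $\eta$-deep path can be replaced by a path with the same endpoints, length at most $L$, and Agmon length larger by at most $\varepsilon$.*

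**Proof of Theorem 1.** Assume $\varepsilon<1$ and set $\eta=\varepsilon/8$. Take a path of cost at most $v_\tau(q,\infty)+\varepsilon/4$. By (1), this cost is at most $3B$.

If the path reaches depth $E_\infty+\eta$, then (3) gives $v_\tau(q,\infty)\ge2(E-E_\infty)-\varepsilon/2-o(1)$. We conclude by (1), applied with $\varepsilon/4$.

Otherwise the path is $\eta$-deep. Shorten it with tolerance $\varepsilon/4$ and apply (4) with $\hat T\ge2L^2/\varepsilon$. ∎

**Proof of Theorem 3.** Take $\eta=\eta_p$. For large $p$, Proposition 5 bounds the angular diameter of $\eta$-deep paths by $p^{-1/4}$. The right side of (2) is below $3B$, so it suffices to consider paths of cost at most $3B$.

Such a path must visit $\{f\le E_\infty+\eta\}$. Let $t_1$ and $t_2$ be its first and last visits. The segments before $t_1$ and after $t_2$ are trivial or $\eta$-deep, so the middle segment spans an angle at least $\theta$.

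By (3), the first segment costs at least $2(E_\tau-f(u(t_1)))$. The middle one costs at least
$$
\tfrac12\int_{t_1}^{t_2}|\dot u|^2dt+f(u(t_1))-f(u(t_2))\ \ge\ \frac{\theta^2}{2\hat T}+f(u(t_1))-f(u(t_2)).
$$
Adding these bounds proves (2).

Under the hypotheses of the last assertion, $f(u(t_1))=E_\infty+\eta$. By (3), the total decrease of $f$ after $t_1$ is then at most $3\eta/2$. Hence $-\eta/2\le f-E_\infty\le5\eta/2$ on $[t_1,t_2]$. ∎

**Proof of Corollary 4.** The first estimate follows from (1) and (2), and $2b_\tau\le v_\tau$ follows from (3). It remains to show that every path of angular diameter at least $p^{-1/4}$ has a point of depth at most $C\sqrt{\log\log p}$.

Rescale the sphere to radius $\sqrt p$ and put $n=\lceil\log p\rceil$. Choose $n$ points on the path, each at distance exactly $n$ from the set of its predecessors. Round them to a maximal $(1/B)$-separated set. By Lemma 7, this changes their depths by at most $2$.

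There are at most $n!\,(3B\sqrt p)^N(6Bn)^{nN}$ rounded tuples. Their mutual distances lie in $[n-1,n^2+1]$, so the sum of their depths has variance at most $2n/N$. This sum exceeds $ny$ with probability at most $e^{-Nny^2/4}$. A union bound with $y=C\sqrt{\log\log p}$ finishes the proof. The asymptotics of $E_0$ follow from (10) below. ∎

# Supplemental Material

## S1. Local geometry below the threshold

Let $\mathcal P$ be the space of homogeneous polynomials of degree $p$ on $\mathbb R^N$, with the scalar product for which $\langle f,(u\,\cdot\,)^p\rangle=f(u)$. The density of $f$ is proportional to $e^{-N\|f\|^2/2}$. We identify linear functionals on $\mathcal P$ with elements of $\mathcal P$.

To obtain constants uniform in $p$, we work with $F(x)=f(x/|x|)$ on the sphere $\mathbb S$ of radius $\sqrt p$. Agmon lengths are unchanged by this rescaling. The Hessian of $F$ on $\mathbb S$ at $x=\sqrt p\,u$ is the restriction to $u^\perp$ of $\nabla^2f(u)/p-f(u)I$. Put
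$$
W(\eta,\delta)=\{x\in\mathbb S:\ F(x)\ge E_\infty+\eta,\ |\nabla F(x)|\le\delta\}.
$$
Let $\nu$ be the semicircle law on $[-E_\infty,E_\infty]$. For $e\ge E_\infty$ define $\Omega(e)=\int\log(e-\lambda)\,d\nu(\lambda)$. Then
$$
e\,\Omega'(e)=\frac{2e}{e+\sqrt{e^2-E_\infty^2}}\le2.\tag{5}
$$

In Secs. S1 and S2, $C$ denotes absolute constants. By enlarging $C_0$, we may assume that $B$ and $\ell$ exceed any of them.

### Regularity

Fix $\eta$. Call $f$ *$(B,k)$-regular* if the following two conditions hold.

* **(R1)** $\|\nabla^mF(z)\|\le B$ for $0\le m\le3$ and $\sqrt p\le|z|\le2\sqrt p$.
* **(R2)** For every unit vector $u$, the matrix $\nabla^2f(u)/p$ has at most $k$ eigenvalues above $E_\infty+\eta/4$. Its spectral distribution is within Kolmogorov distance $o(1)$ of $\nu$, uniformly in $u$.

**Lemma 7.** *On the shell in (R1), $\|\nabla^mF\|\le C\|f\|$ for every $f\in\mathcal P$ and $m\le4$. For some $k=k(p,\eta)\ge1$, the random $f$ is $(B,k)$-regular w.h.p.*

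*Proof.* The scalar product of the functionals $F(z)$ and $F(z')$ is $(1-\phi)^p$, where $\phi=\frac12\big|z/|z|-z'/|z'|\big|^2$. On the shell, derivatives of $\phi$ of order $j$ are $O(p^{-j/2})$. Also, $\phi$ vanishes to second order on the diagonal. When we differentiate and set $z=z'$, each factor $p$ is therefore accompanied by a derivative of $\phi$ of order at least two. This proves the first claim.

It follows that for unit $v$ and $m\le3$, the functionals $\partial_v^mF(z)$ are bounded and $C$-Lipschitz in $(z,v)$. The index set has covering numbers $(C\sqrt p/\epsilon)^{2N}$. Dudley's bound and Gaussian concentration give (R1).

For fixed $u$, the restriction of $\nabla^2f(u)/p$ to $u^\perp$ is a GOE matrix with limiting spectrum $\nu$. Its $k$th eigenvalue exceeds $E_\infty+\eta/8$ with probability at most $e^{-c(p,\eta)kN}$ for large $N$ [9, Appendix A]. Any fixed deviation of its spectral distribution has probability $e^{-cN^2}$ [13]. Under (R1), $\nabla^2f$ is Lipschitz uniformly in $N$. Interlacing and a union bound over a net of size $e^{O(N)}$ give (R2). ∎

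### Packing and volume

Near $x\in\mathbb S$ we use the chart $y\mapsto\sqrt p\,(x+y)/|x+y|$, with $y\perp x$. In this chart $F$ becomes $F_x(y)=F(x+y)$. The chart is a contraction. It distorts gradient norms by a factor at most $1+|y|^2$, and volumes by a factor at most $e^{N|y|^2}$.

Suppose that $f$ is $(2B,k)$-regular and $F(x)\ge E_\infty+\eta/2$. Let $A=\nabla^2F_x(0)$, and let $Z$ be the span of its top $k$ eigenvectors. Then
$$
A\le-\eta/4\ \text{ on }Z^\perp,\qquad\|\nabla^2F_x(y)-A\|\le\eta/8\ \text{ for }|y|\le1/(50\ell).\tag{6}
$$

**Lemma 8.** *In this setting, let $\varrho\le1/(100\ell)$ and $d\ge32\delta/\eta$. A $d$-separated set of points with $|\nabla F|\le\delta$, all within distance $\varrho$ of $x$, has at most $(1+16\varrho/d)^k$ elements.*

*Proof.* The points have $|y|\le2\varrho$. By (6), any two of them satisfy
$$
2\delta\ge|\nabla F_x(y)-\nabla F_x(y')|\ge\tfrac\eta8|y-y'|-\tfrac\eta4|P_Z(y-y')|.
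$$
Their projections on $Z$ are thus $d/4$-separated, and we compare volumes in $Z$. ∎

Fix the scales
$$
K=\ell^{22},\quad\rho=\ell^{-2},\quad\delta_0=\ell^{-50},\quad\delta_1=\ell^{-25},\quad\delta_2=\ell^{-4},\quad\rho_1=32\delta_1/\eta\le\ell^{-24}.
$$
Let $V(\delta)$ be the volume of a ball of radius $\delta$ in $\mathbb R^{N-1}$, and define the weight
$$
w_\delta(x)=V(\delta)^{-1}e^{N\Omega(F(x))}\,\mathbf 1\{x\in W(\eta/2,\delta)\}.
$$

**Lemma 9.** *Let $f$ be $(2B,k)$-regular, with $k$ fixed and $N$ large. Write $D$ for the ball in $\mathbb S$ of centre $x$ and radius $\rho_1$.*

1. *If $\delta_1/2\le\delta\le\delta_1$ and $x\in W(\eta/2,\delta)$, then $\int_Dw_\delta\le e^{N/K}$.*
2. *If $x\in W(\eta,\delta_0)$, then $\int_Dw_{\delta_1}\ge e^{-N/K}$.*

*Proof.* For $|y|\le2\rho_1$, Taylor's formula gives
$$
|\nabla F_x(y)-\nabla F_x(0)-Ay|\le C\ell^{-23}\delta_1,\qquad|F_x(y)-F(x)|\le\ell^{-40}.
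$$
Let $\tilde A$ be obtained from $A$ by replacing each eigenvalue $\lambda$ with $\max(|\lambda|,\eta/4)$. By (R2), $\det\tilde A=e^{N\Omega(F(x))+o(N)}$. The same holds for its restriction to $Z^\perp$.

For (1), the support of $w_\delta$ in $D$ lies in the product of a ball in $Z$ and an ellipsoid in $Z^\perp$. This ellipsoid is a translate of $\{|Ay|\le(1+C\ell^{-23})\delta\}$.

For (2), the support contains the ellipsoid $\{|\tilde Ay|\le(1-C\ell^{-23})\delta_1\}$.

In both cases the logarithmic error is at most $C\ell^{-23}N+o(N)\le N/K$. ∎

## S2. Flat valleys are short

Call a tuple $\mathbf x=(x_1,\dots,x_K)\in\mathbb S^K$ *spread* if there are vectors $a_i$ with $|a_i|\le3\ell^2$ such that the functional
$$
\Lambda_{\mathbf x}(f)=\sum_{i=1}^K\big[F(x_i)+a_i\cdot\nabla F(x_i)\big]
\qquad\text{satisfies}\qquad
\|\Lambda_{\mathbf x}\|^2\le\Big(1+\frac\eta{20}\Big)\frac{E_\infty^2}2K .
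$$
This condition does not involve the disorder. Call $\mathbf x$ *$n$-linked in* a set if each $x_i$ is joined to $x_1$ by a chain in that set with at most $n$ steps, each of length at most $\rho$.

### Making a valley shallower

**Lemma 10.** *For each fixed $n$, w.h.p. no spread tuple is $n$-linked in $W(\eta,\delta_0)$.*

*Proof.* Write $u_i=x_i/\sqrt p$. Let $\Pi_{\mathbf x}$ be the orthogonal projection of $\mathcal P$ onto the span of the functionals $\partial_vf(u_i)$, for $v\in\mathbb R^N$ and $i\le K$. Its rank is at most $KN$. By Euler's identity, its range contains $\Lambda_{\mathbf x}$.

Let $\mathcal E_{\mathbf x}$ be the event that

* $f$ is $(B,k)$-regular;
* $\mathbf x$ is $(n+2)$-linked in $W(3\eta/4,\delta_2/2)$;
* $\|\Pi_{\mathbf x}f\|^2\ge(2+\eta)K$.

Write $w_\delta(\mathbf x)=\prod_iw_\delta(x_i)$.

*Step 1: reduction to an integral.* Suppose $f$ is $(B,k)$-regular and $\mathbf x^0$ is spread and $n$-linked in $W(\eta,\delta_0)$. Consider any $\mathbf x$ with $|x_i-x_i^0|\le\rho_1$ and $w_{\delta_1}(\mathbf x)>0$, and keep the same vectors $a_i$. Then
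$$
\Lambda_{\mathbf x}(f)\ge K(E_\infty+0.9\eta),\qquad\|\Lambda_{\mathbf x}-\Lambda_{\mathbf x^0}\|\le CK\ell^2\rho_1\le C .
$$
Since $\eta\sqrt K\ge\ell^{10}$ and $E_\infty\le2$, we obtain
$$
\|\Pi_{\mathbf x}f\|^2\ge\frac{\Lambda_{\mathbf x}(f)^2}{\|\Lambda_{\mathbf x}\|^2}\ge2K\,\frac{1+0.9\eta}{1+0.1\eta}\ge(2+\eta)K .
$$
So $\mathcal E_{\mathbf x}$ holds. By Lemma 9(2), the probability to be bounded is at most
$$
o(1)+e^N\int\mathbb E\big[w_{\delta_1}(\mathbf x)\mathbf 1_{\mathcal E_{\mathbf x}}\big]\,d\mathbf x.\tag{7}
$$

For fixed $\mathbf x$, the variable $N\|\Pi_{\mathbf x}f\|^2$ is chi-squared with at most $KN$ degrees of freedom. Hence $\|\Pi_{\mathbf x}f\|^2>K\ell^4$ has probability at most $2^{KN/2}e^{-NK\ell^4/4}$. Under (R1), we also have $w_{\delta_1}(\mathbf x)\operatorname{vol}(\mathbb S)^K\le e^{NK\ell^2}$. At the price of an error $o(1)$ in (7), we may therefore add the condition $\|\Pi_{\mathbf x}f\|^2\le K\ell^4$ to $\mathcal E_{\mathbf x}$.

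*Step 2: change of variables.* Fix $\mathbf x$. Put $s=\ell^{-18}$ and $f'=f-s\Pi_{\mathbf x}f$. This map multiplies each $F(x_i)$ and $\nabla F(x_i)$ by exactly $1-s$.

On $\mathcal E_{\mathbf x}$ we have $\|f'-f\|\le\ell^{-5}$. Moreover, $\Pi_{\mathbf x}f$ has the form $\sum_i(u_i\cdot y)^{p-1}(v_i\cdot y)$, so its Hessian has rank at most $2K$ everywhere. By Lemma 7, $f'$ belongs to the event $\mathcal E'_{\mathbf x}$ defined by:

* the polynomial is $(2B,k+2K)$-regular;
* $\mathbf x$ is $(n+2)$-linked in its set $W(\eta/2,\delta_2)$.

We now compare $w_{\delta_1}(\mathbf x)$ for $f$ with $w_{(1-s)\delta_1}(\mathbf x)$ for $f'$, under the Gaussian measure. The change of variables produces four factors.

* The ratio of Gaussian densities is $\exp\big(-N(s-s^2/2)\|\Pi_{\mathbf x}f\|^2\big)$.
* The Jacobian is at most $(1-s)^{-KN}$.
* The ratio of the normalizing volumes is $(1-s)^{K(N-1)}$. It cancels the Jacobian up to a constant.
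* By (5), the ratio of the factors $e^{N\Omega}$ is at most $(1-s)^{-2KN}$.

As $\|\Pi_{\mathbf x}f\|^2\ge(2+\eta)K$, the product is $O(e^{-Ns\eta K/2})$. Since $s\eta K\ge\ell^3$, we get
$$
\mathbb E\big[w_{\delta_1}(\mathbf x)\mathbf 1_{\mathcal E_{\mathbf x}}\big]\le O(1)\,e^{-N\ell^3/2}\;\mathbb E\big[w_{(1-s)\delta_1}(\mathbf x)\mathbf 1_{\mathcal E'_{\mathbf x}}\big].\tag{8}
$$

*Step 3: linked tuples have little entropy.* Fix a $(2B,k+2K)$-regular polynomial. Its set $W(\eta/2,\delta_2)$ is covered by at most $(3\sqrt p/\rho)^N\le e^{N\ell^2}$ balls of radius $\rho$ centred in that set.

Choose the ball containing $x_1$. Apply Lemma 8 once for each step of a chain, with $\varrho=2\rho$ and $d=\rho$. This confines all the $x_i$ to $O(1)$ such balls.

Apply Lemma 8 again with $d=\rho_1$. This covers the relevant part of $W(\eta/2,(1-s)\delta_1)$ by $O(1)$ balls of radius $\rho_1$ centred in it. The constants $O(1)$ depend on $n,k,\ell$ but not on $N$. By Lemma 9(1),
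$$
\int w_{(1-s)\delta_1}(\mathbf x)\mathbf 1_{\mathcal E'_{\mathbf x}}\,d\mathbf x\le O(1)\,e^{N(\ell^2+1)}.
$$
Together with (8), this bounds (7) by $o(1)+O(1)\,e^{N(2+\ell^2-\ell^3/2)}$, which tends to zero. ∎

### Long valleys contain spread tuples

**Lemma 11.** *There is $M_0(p,\eta)$ such that, w.h.p., every connected set $\Gamma\subset W(\eta,\delta_0)$ is covered by $M_0$ balls of radius $\rho$ and has diameter at most $2K^2$.*

*Proof.* We first show that a regular simplex is spread. Suppose $u_i\cdot u_j=q\le1-\rho^2/2p$ for all $i\ne j$. Put
$$v_i=u_i-\frac1K\sum_ju_j,\qquad b=(1-q)(1-1/K).$$
Then $v_i\cdot v_i=v_i\cdot u_i=b$. For $i\neq j$, we have $v_i\cdot v_j=v_i\cdot u_j=-b/(K-1)$.

Choose $a_i=v_i/(\sqrt p\,b)$. Then $|a_i|\le2\ell^2$ and $\Lambda_{\mathbf x}(f)=(pb)^{-1}\sum_i\partial_{v_i}f(u_i)$. The scalar product of $\partial_vf(u)$ and $\partial_{v'}f(u')$ is
$$
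p(u\cdot u')^{p-1}\,v\cdot v'+p(p-1)(u\cdot u')^{p-2}(v\cdot u')(v'\cdot u).
$$
Using $1-q^{p-1}\le(p-1)(1-q)$, we find
$$
\frac{\|\Lambda_{\mathbf x}\|^2}K=\frac{1-q^{p-1}}{pb}+\frac{p-1}p\Big(1+\frac{q^{p-2}}{K-1}\Big)\le\frac{E_\infty^2}2\,\frac K{K-1}.\tag{9}
$$
So the tuple is spread, with room to spare. By continuity in the Gram matrix and compactness, so is every $\rho$-separated tuple whose overlaps agree up to a tolerance depending on $p$ and $\eta$. By Ramsey's theorem, there is $M_0$ such that any $M_0$ points that are $\rho$-separated contain a spread tuple.

Now choose points of $\Gamma$ successively, each at distance exactly $\rho$ from the set of its predecessors. By connectedness, this can continue until the balls of radius $\rho$ around them cover $\Gamma$. If it produced $M_0$ points, they would contain a spread $M_0$-linked tuple, contradicting Lemma 10. This proves the covering bound. It also shows that every tuple in $\Gamma$ is $(M_0+1)$-linked.

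The diameter bound is trivial if $K^2\ge\sqrt p$. Otherwise, suppose that the diameter exceeds $2K^2$. Choose $x_i\in\Gamma$ at distance $(i-1)K$ from $x_1$. These points are $K$-separated and have overlaps larger than $-1/2$. With $a_i=0$,
$$
\|\Lambda_{\mathbf x}\|^2\le K+K^2\max(e^{-K^2/2},2^{-p})\le\tfrac43K\le\tfrac12E_\infty^2K .
$$
This again contradicts Lemma 10. ∎

**Proof of Proposition 5.** Cut the path at the alternating times at which $|\nabla F|$ falls to $\delta_0/2$ and rises to $\delta_0$. By (R1), each rise has length at least $\delta_0/2B$, and hence Agmon length at least $\delta_0^2/4B$.

There are therefore at most $21\ell^{102}$ pieces lying in $W(\eta,\delta_0)$. On the other pieces $|\nabla F|\ge\delta_0/2$, so their total length is at most $10B/\delta_0$. Lemma 11 now gives the covering bound, and a diameter at most $\ell^{147}$ on $\mathbb S$. Rescaling to the unit sphere finishes the proof. ∎

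## S3. Shortening deep paths

From now on, constants may depend on $p$ and $\eta$, but not on $N$. We use the following standard fact [14, Chapter 4]. For given $k$ and $m$, there is $C$ with this property: if $Q$ is a polynomial of degree at most $m$ on $\mathbb R^k$ and $D$ is a closed ball of radius at most $1$, then $D\cap\{Q\le0\}$ has at most $C$ components. Any two points of one component are joined inside it by a curve of length at most $C$. The use of this fact with local Taylor polynomials follows Yomdin's quantitative Sard theory.

**Proof of Proposition 6.** Let $\delta>0$ be small. By Proposition 5, the points of the path with $|\nabla F|\le\delta$ are covered by $M$ balls of radius $2\rho$ centred in $W(\eta,\delta)$. Crucially, $M$ does not depend on $\delta$.

*Reduction to $k$ variables.* In the chart at one of the centres $x$, write $y=(a,b)\in Z\oplus Z^\perp$. By (6), $F_x$ is $\eta/8$-strongly concave in $b$ for $|a|,|b|\le5\rho$. Also $|\nabla_bF_x(a,0)|\le\delta+25B\rho^2$. Hence $F_x(a,\cdot)$ has a unique maximizer $\psi(a)$ in this region, with $|\psi(a)|\le\rho$.

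Since $f$ is a bounded homogeneous polynomial, the derivatives of $F_x$ of any fixed order are bounded independently of $N$. By the implicit function theorem, so are those of $\psi$ and of
$$G(a)=\nabla F_x(a,\psi(a))\in Z.$$
If $|\nabla F_x(a,b)|\le\delta$, then $|b-\psi(a)|\le8\delta/\eta$ and $|G(a)|\le C\delta$.

*Cells.* Cover $\{|a|\le4\rho\}$ by at most $C\delta^{-1/2}$ closed balls $D$ of radius $\delta^{1/2k}$. On each ball, the Taylor polynomial $P_D$ of $G$ of degree $2k-1$ approximates $G$ within $C\delta$. Choose $C'$ such that $|P_D(a)|\le C'\delta$ at all the almost stationary points above.

For each component of $\{a\in D:|P_D(a)|^2\le C'^2\delta^2\}$, define a *cell* to be the set of points $(a,b)$ with $a$ in that component and $|b-\psi(a)|\le8\delta/\eta$.

Cells are closed. There are at most $CM\delta^{-1/2}$ of them in all, and they cover the part of the path where $|\nabla F|\le\delta$. By the quoted fact, any two points of a cell are joined by a curve of length at most $C$ on which $|\nabla F|\le C\delta$.

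*Erasing loops.* Follow the path until it meets a cell not yet used. Go along such a curve to the last point of the path in that cell, and repeat.

Each cell is used at most once. The inserted curves have total length at most $CM\delta^{-1/2}$ and total Agmon length at most $CM\delta^{1/2}$. On the retained parts of the path $|\nabla F|\ge\delta$, so their length is at most $5B/\delta$. Choose $\delta$ with $CM\delta^{1/2}\le\varepsilon$. ∎

## S4. The basin approaches the equator

We return to the unit sphere and prove Theorem 2. Choose $r\in(0,q)$ with $(E-E_\infty)(q^p-r^p)\le\varepsilon/4$, and put
$$\eta=\tfrac14\min\{1,\ \varepsilon,\ (E-E_\infty)r^p\}.$$
Let $\tau$ be a stationary point of depth $e$, with $|e-E|\le\eta$.

### A random configuration at overlap $r$

Choose a polynomial $\varphi$ with $\int\varphi^2d\nu=1$ and $\int\lambda\varphi(\lambda)^2d\nu\ge E_\infty-\eta/2$. For a large integer $J$, put $h=(1-r^2)/J$ and $r_j^2=r^2+jh$. Let $\omega=(\omega_j)_{j<J}$ be independent $\mathcal N(0,I/N)$ vectors, and define
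$$
x_0=r\tau,\qquad x_{j+1}=x_j+\sqrt h\;\varphi\Big(\frac{\nabla^2f(x_j)}{p\,r_j^{p-2}}\Big)\omega_j .
$$
Set $z_0=x_J/\max(|x_J|,\frac12)$. Let $z_t$ solve $\dot z=\nabla f(z)-(z\cdot\nabla f(z))z$. This flow preserves the unit ball, and on the sphere it is gradient descent for $H$. We call the whole procedure a *run*.

**Lemma 12.** *For $J$ large and fixed, and $f$ regular, with probability $1-o(1)$ over $\omega$,*
$$
|x_J|=1+o(1),\qquad z_0\cdot\tau=r+o(1),\qquad f(z_0)\ge E_\infty+(E-E_\infty)r^p-2\eta .
$$

*Proof.* Suppose inductively that $|x_j|=r_j+o(1)$. By homogeneity and (R2), the matrix inside $\varphi$ has bounded norm and limiting spectrum $\nu$. It is independent of $\omega_j$.

The increment $\Delta=x_{j+1}-x_j$ therefore has $|\Delta|^2=h+o(1)$, and scalar products $o(1)$ with $\tau$, $x_j$ and $\nabla f(x_j)$. Its Hessian quadratic form concentrates as well. Taylor's formula gives
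$$
f(x_{j+1})-f(x_j)\ge\tfrac p2\,h\,r_j^{p-2}(E_\infty-\eta/2)-Ch^{3/2}-o(1).
$$
Sum over $j$, using $f(x_0)=er^p$ and $\sum_j\frac p2hr_j^{p-2}\to1-r^p$ as $J\to\infty$. ∎

In particular $f(z_t)\ge E_\infty+2\eta$ for all $t\ge0$.

### Independent runs are orthogonal

Let $\mathbb P_e$ be the law of $f$ conditioned on $\nabla f(\tau)=pe\,\tau$, for a fixed unit vector $\tau$. Write $z^\perp=z-(z\cdot\tau)\tau$.

**Lemma 13.** *Let $z_t,z_t'$ be runs with the same $f$ and independent noises. For $t_0,\epsilon>0$ there is $c>0$ such that, uniformly for $|e-E|\le\eta$ and large $N$,*
$$
\mathbb P_e\Big(\sup_{|u|=1}|f(u)|\le B,\ \ \max_{t\le t_0}|z_t^\perp\cdot z_t'^\perp|>\epsilon\Big)\le e^{-cN}.
$$

*Proof.* When $f$ is bounded by $B$, Euler's scheme approximates the flow uniformly in $N$, so we may replace the flow by it. By polynomial interpolation, $\nabla^2f(x)v$ is a fixed linear combination of the vectors $\nabla f(x+jv)$, for $0\le j<p$.

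A run is then a bounded number of gradient queries. Each is made at a linear combination of $\tau$, the noises and earlier answers. If $f$ and the noises are bounded, all these vectors are bounded, and errors in the noises or answers are amplified by at most a constant.

Condition on the first run. Let $Y$ be the span of the components orthogonal to $\tau$ of its noises, queries and answers. It has bounded dimension. Put $U=Y^\perp$, so that $\tau\in U$.

Conditionally, $f$ is Gaussian, with its projection fixed on the span $\mathcal L$ of the polynomials $(y\cdot x)^{p-1}(v\cdot x)$. Here $y$ is $\tau$ or a query, and $v$ is arbitrary. Elements of $\mathcal L$ have degree at most one in the coordinates of $U\cap\tau^\perp$. This has two consequences.

First, the conditional mean lies in $\mathcal L$ and is invariant under orthogonal transformations of $U\cap\tau^\perp$. So it does not depend on those coordinates. Its derivative in a direction $v\in Y$, at a point $x\in U$, is thus $(x\cdot\tau)^{p-1}\partial_vf(\tau)=0$.

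Second, $f|_U-e\,(x\cdot\tau)^p$ consists of monomials of degree at least two in those coordinates. These are orthogonal to $\mathcal L$. Hence $f|_U$ is conditionally independent of the functions $\partial_vf|_U$, for $v\in Y$.

Perform the second run inside $U$, using $f|_U$ and the projected noises. Condition also on $f|_U$ and these noises. At each query $x$ and for each unit $v\in Y$, the variable $\partial_vf(x)$ is centred Gaussian with variance at most $p|x|^{2p-2}/N$.

Outside an event of exponentially small probability, the discarded components of the gradients and noises are therefore smaller than any prescribed constant. The true second run then stays within $\epsilon/4$ of the run inside $U$. That run is orthogonal to $Y$, which contains the components orthogonal to $\tau$ of the first run. ∎

Fix a small $d\in(0,1/(400\ell))$, and set $\delta=\eta d/64$ and $t_0=8B/\delta^2$. Call a stationary point $\tau$ *good* if

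* **(a)** the Hessian of $F$ on $\mathbb S$ at $\sqrt p\,\tau$ is at most $-(E-E_\infty)/2$;
* **(b)** with probability at least $1/2$ over two independent noises, $\max_{t\le t_0}|z_t^\perp\cdot z_t'^\perp|\le d^2/p$.

**Lemma 14.** *W.h.p. a typical minimum of depth $E$ is good and has depth $E+o(1)$.*

*Proof.* Under $\mathbb P_e$, the Hessian $A$ is a GOE matrix with limiting spectrum $\nu$, shifted by $-e$. The large-deviation bound for its top eigenvalue, Lemma 13 and Markov's inequality give
$$\mathbb P_e\big(\sup|f|\le B,\ \tau\text{ not good}\big)\le e^{-cN}.$$

We also have $\mathbb E_e\det(A)^2\le e^{2N\Omega(e)+o(N)}$. Indeed, $\log|\det A|\le\operatorname{tr}\log\max(|A|,\eta)$. This Lipschitz linear statistic has mean $N\Omega(e)+o(N)$ and sub-Gaussian fluctuations of order one.

The annealed complexity is [9]
$$
\Sigma(e)=\tfrac12(1+\log p-e^2)+\Omega(e).\tag{10}
$$
It is strictly decreasing on $[E_\infty,\infty)$ and vanishes at $E_0$. Let $\kappa\le\eta$, and count the stationary points that are not good and have $|e-E|\le\kappa$, on the event $\sup|f|\le B$. By the Kac–Rice formula and Cauchy–Schwarz, their expected number is at most
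$$\exp\big(N[\Sigma(E-\kappa)-c/2]+o(N)\big).$$
Choose $\kappa$ so small that $\Sigma(E-\kappa)<\Sigma(E)+c/4$.

If $E=E_0$, w.h.p. there are no such points, and the ground state has depth $E_0+o(1)$.

If $E<E_0$, the number of stationary points of depth at least $E$ is $e^{N\Sigma(E)+o(N)}$ w.h.p. [10, Corollary 2]. The points that are not good, and those deeper than $E+\kappa$, form a vanishing fraction of them. Since $\kappa$ can be taken arbitrarily small, the claim follows. ∎

### The run returns to $\tau$

**Proof of Theorem 2.** Fix a regular $f$ and a good $\tau$, so that only the noise is random. Restrict to the event of probability $1-o(1)$ on which Lemma 12 holds and all $|\omega_j|\le2$. Put $X_t=\sqrt p\,z_t\in\mathbb S$.

The depth increases along the flow, so $\int_0^{t_0}|\nabla F(X_t)|^2dt\le2B$. Hence there is a time $t\le t_0$, independent of $\omega$, at which $|\nabla F(X_t)|$ has mean at most $\delta/2+o(1)$.

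On our event, $X_t$ and $|\nabla F(X_t)|$ are Lipschitz functions of $\omega$, with constants independent of $N$. Extend them to all $\omega$ by Kirszbraun's theorem. Gaussian concentration then gives $X_t\in W(\eta,\delta)$ with probability $1-o(1)$.

Take independent noises $\omega^0,\omega^1,\dots$ and form the correlated copies $\omega^i_\alpha=\cos\alpha\,\omega^0+\sin\alpha\,\omega^i$, for $i\ge1$. The function
$$
D(\alpha)=\mathbb E\,|X_t(\omega^1_\alpha)-X_t(\omega^2_\alpha)|
$$
is continuous, and $D(0)=0$.

Suppose $D(\pi/2)\ge d$, and choose $\alpha$ with $D(\alpha)=d$. By concentration, with probability $1-o(1)$ the first $65^k+1$ copies lie in $W(\eta,\delta)$ and have mutual distances in $[d/2,2d]$. This contradicts Lemma 8. Thus $D(\pi/2)<d$.

Two independent runs therefore satisfy $|z_t-z'_t|\le2d/\sqrt p$ with probability $1-o(1)$. Combining this with (b), there is a realization for which
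$$
|z_t^\perp|^2\le|z_t^\perp-z_t'^\perp|^2+2z_t^\perp\cdot z_t'^\perp\le6d^2/p .
$$
So $z_t$ is within $5d$ of $\tau$ or of $-\tau$. For odd $p$ and small $d$, the second case is impossible, because $f(z_t)>0>f(-\tau)$. For even $p$, in the second case we replace the trajectory by its negative.

We have obtained a flow line that starts at overlap less than $q$ and comes within $5d$ of $\tau$ by time $t_0$. Its depth is at least $E_\infty+(E-E_\infty)q^p-\varepsilon$ throughout. By (a) and (R1), a ball around $\tau$ of radius independent of $N$ and $d$ is attracted to $\tau$. For small $d$, the flow line therefore converges to $\tau$, and it crosses overlap $q$ before time $t$. The crossing point is the required configuration.

To prove (1), go from $\tau$ to $z_t$ along a geodesic, then follow the flow line backwards to the crossing point. This path has length at most $Cd+\sqrt{2Bt_0}$. On a flow line, the Agmon length equals the change of depth. Hence
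$$
\mathcal S\le2(E-E_\infty)(1-q^p)+2\varepsilon+Cd+o(1),
$$
and (4) gives (1) at this $q$, after renaming $\varepsilon$.

For $q=0$, apply the construction at a small positive overlap $q'$ and append an arc to the equator. This adds $O(q')$ to $\mathcal S$. The case $q=1$ is trivial. Monotonicity in $q$ and a finite grid give the uniform statement. ∎
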